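# Graded Polarization in Signed Networks: A Cubic Law for the Leading Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Two polarized communities in a signed network can be encoded by a vector with entries in $\{-1,0,1\}$ and scored by its Rayleigh quotient. The leading eigenvalue $\lambda_1$ bounds this score from above, but it can be arbitrarily large while the best score stays below 2.

We ask how much of $\lambda_1$ is recovered when vertices may take sides with $k$ different intensities. Let $\mathrm{OPT}_k$ be the best score in this graded model. For every $k\ge2$ and every network with edge weights $\pm1$, we prove that $\lambda_1\le C\,\mathrm{OPT}_k^{\,3+C/k}$, where $C$ is an absolute constant. The bound depends neither on the size of the network nor on its degrees. For no fixed $k$ can the exponent be brought below 3. If the edge weights are $1$ and $-5$ instead, no function of $\mathrm{OPT}_k$ bounds $\lambda_1$.

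## 1 Introduction

A signed network records which interactions are friendly and which are hostile. Bonchi et al. [4] search such a network for two opposing communities by maximizing the *polarity* $x^TAx/x^Tx$ over $x\in\{-1,0,1\}^n$, where $A$ is the signed adjacency matrix. Their algorithms round the leading eigenvector, and their guarantee is measured against the leading eigenvalue $\lambda_1$.

A large $\lambda_1$ need not indicate large polarity. A star with $d$ leaves has $\lambda_1=\sqrt d$ and polarity below 2. The cause is that the model makes all participants equally committed. Once the center may be more committed than the leaves, the whole eigenvalue is recovered.

This suggests a question: *is a large leading eigenvalue always explained by two opposing camps with a few levels of commitment?* With only positive edges, two levels recover $\lambda_1$ up to a logarithmic factor (Section 2). We show that with negative edges a bounded number of levels recovers, in the worst case, about the cube root of $\lambda_1$.

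Our contributions are the following.

- We define the graded polarity $\mathrm{OPT}_k$, which interpolates between polarity and $\lambda_1$ (Section 3).
- For weights $\pm1$, we prove that $\lambda_1=O(\mathrm{OPT}_2^{42})$, and that $\lambda_1=O(\mathrm{OPT}_k^{3+O(1/k)})$ for all $k\ge2$ (Theorem 1).
- For every fixed $k$, we construct signed networks with $\lambda_1\ge \mathrm{OPT}_k^{3-o(1)}$ and $\lambda_1\to\infty$ (Theorem 2). Hence the best exponent tends to exactly 3 as $k$ grows.
- We show that no such bound holds for the weights $1$ and $-5$ (Proposition 1).

Section 4 proves the upper bound, and Section 5 lists open questions. The constructions are in the Appendix.

## 2 Background and related work

**Discrete eigenvectors.** Bhaskara et al. [2] studied the polarity objective under the name QP-Ratio, following Trevisan's work on a degree-normalized version [13]. They noted the star example. They also gave an instance with an exponential eigenvalue gap for the normalized problem, and our constructions are in its spirit. Our rounding lemma extends the randomized rounding of [2, 4]. On its own it gives $\lambda_1\le2n^{1/(2k)}\mathrm{OPT}_k$, which deteriorates with the size of the network.

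**Converse mixing lemmas.** Bilu and Linial [3] show that pairs of indicator vectors capture the spectral radius up to a logarithmic factor. When all edges are positive, this gives $\lambda_1=O(\mathrm{OPT}_2\log(2\lambda_1))$. In a signed network the spectral radius may come from a negative eigenvalue, so their lemma does not compare $\lambda_1$ with $\mathrm{OPT}_k$.

**Graphs with bounded least eigenvalue.** Hoffman [9] characterized bounded least eigenvalue by forbidden induced subgraphs. Cao et al. [5] give the signed version and a structure theory. After reversing all signs, the forbidden graphs are stars, positive cliques, and negative cliques with one extra vertex. Their $\mathrm{OPT}_2$ grows with their size, so $\lambda_1$ is bounded by *some* function of $\mathrm{OPT}_2$. We know of no earlier polynomial bound.

The clans of Section 4.2 are a quantitative form of Hoffman's quasi-cliques. Lemma 5 rests on the idea of his limit theorem (see [8]). In place of Ramsey's theorem we use the following case of a result of Jin, Milojević, Tomon and Zhang.

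**Fact 1** ([11, Theorem 1.2], with $\gamma=1/20$). *For all sufficiently large $d$, a graph with average degree $d$ and least eigenvalue at least $-d^{1/20}$ has a clique of size at least $d^{4/5}$.*

**Entrywise products.** Entrywise powers of shifted adjacency matrices are used in [11, 12]. The exponent $1/3$ appears in bounds on the second eigenvalue of dense regular graphs [1, 12], where graphs of Denniston type [6, 7] are extremal. We use those graphs as building blocks. Lemma 2 is the argument of Janzer, Tomon and Yip [10, Theorem 1.9]. We have not found the local Schur product theorem (Lemma 3) in the literature.

## 3 Problem statement

A signed network on a finite vertex set $V$ is given by a symmetric matrix $A$ with zero diagonal and entries in $\{-1,0,1\}$. We assume that it has an edge. The *intensities* of a real vector are the distinct absolute values of its nonzero entries.

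**Problem 1 (Graded polarization).** *Given $A$ and $k$, find a nonzero vector $x$ with at most $k$ intensities that maximizes $x^TAx/x^Tx$.*

The sign of $x_i$ is the side that vertex $i$ takes, and $|x_i|$ is its commitment. We denote the optimum by $\mathrm{OPT}_k$. Thus $\mathrm{OPT}_1$ is the optimal polarity, and
$$1\le \mathrm{OPT}_1\le \mathrm{OPT}_2\le\dots\le\lambda_1 .$$
Stars show that no function of $\mathrm{OPT}_1$ bounds $\lambda_1$. A second intensity changes this.

**Theorem 1.** *There is an absolute constant $C$ such that every signed network satisfies $\lambda_1\le C\,\mathrm{OPT}_2^{42}$ and, for every $k\ge2$,*
$$\lambda_1\le C\,\mathrm{OPT}_k^{\,3+C/k}.$$

In particular, $\lambda_1=O(\mathrm{OPT}_k^3)$ once $k\ge\max\{2,\log_2\lambda_1\}$. The next two statements are proved in the Appendix.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $k\ge1$ and every power of two $q$ that is large enough in terms of $k$, some signed network has*
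$$\mathrm{OPT}_k\le25q\qquad\text{and}\qquad\lambda_1\ge \frac{c\,q^3}{(k\log q)^2}.$$

**Proposition 1.** *For every $k\ge1$ there are networks with edge weights in $\{1,-5\}$ for which $\mathrm{OPT}_k\le69$ and $\lambda_1$ is arbitrarily large.*

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $X[U]$ for a principal submatrix, and $x_U$ for $x$ with its entries outside $U$ set to zero. The entrywise product is $\circ$, and $\langle P,Q\rangle=\sum_{i,j}P_{ij}Q_{ij}$. A *row sum* is always a sum of absolute values, so the largest row sum of a symmetric matrix bounds its norm. *Switching* a vertex reverses the signs of its edges, which preserves $\lambda_1$ and every $\mathrm{OPT}_k$.

## 4 Analysis

The exponent 3 comes from the identity $A\circ A\circ A=A$. Roughly, we sort the vertices into bands according to the magnitude of the leading eigenvector. If $\mathrm{OPT}_k$ is small, then $rI-A$ is nearly positive semidefinite on every three consecutive bands, for some $r$ close to $\mathrm{OPT}_k$. Its entrywise cube $r^3I-A$ is then nearly semidefinite on all bands together.

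This argument needs edges to join only neighboring bands. Large negative cliques violate that condition and require separate treatment.

### 4.1 Three tools

The *spread* of a vector $x\ne0$ is $s(x)=\|x\|_\infty\|x\|_1/\|x\|^2$. It lies between 1 and the square root of the size of the support.

**Lemma 1.** *Let $\|y\|_\infty\le1$, $x\neq0$ and $p\ge2\,\mathrm{OPT}_2$. Then*

1. $y^TAy\le \mathrm{OPT}_1\|y\|_1$;
2. $(Ay)_i^2\le p\,(p\|y\|_1-y^TAy)$ *for every vertex $i$;*
3. $x^TAx\le2\,s(x)^{1/k}\,\mathrm{OPT}_k\|x\|^2$.

*Proof.* Let $m_j\ge|x_j|$ be positive numbers taking at most $k$ values. Independently replace each $x_j$ by $\operatorname{sgn}(x_j)m_j$ with probability $|x_j|/m_j$, and by 0 otherwise. Since $A$ has zero diagonal, taking expectations gives
$$x^TAx\le \mathrm{OPT}_k\sum_j m_j|x_j| .$$

For (1), take every $m_j=1$.

For (2), take $x=y+ae_i$, with $m_i=|x_i|$ if $x_i\ne0$ and all other $m_j=1$. This gives $2a(Ay)_i+y^TAy\le p(a^2+\|y\|_1)$. Now set $a=(Ay)_i/p$.

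For (3), scale so that $\|x\|_\infty=1$ and put $b=s(x)^{1/k}$. Let $m_j$ be the least of $1,b^{-1},\dots,b^{1-k}$ that is at least $|x_j|$. Then $\sum_j m_j|x_j|\le b\|x\|^2+b^{1-k}\|x\|_1=2b\|x\|^2$. ∎

Call a coordinate of a point of $[-1,1]^m$ *frozen* if it equals $\pm1$.

**Lemma 2** ([10]). *For every quadratic form $\Psi$ on $\mathbb R^m$ there is $x\in[-1,1]^m$ such that $\Psi(x)\ge0$, and $\Psi(z)\le0$ for every $z$ that vanishes on the frozen coordinates of $x$.*

*Proof.* Among the points with $\Psi(x)\ge0$, choose one with the most frozen coordinates. Suppose that some $z$ as in the statement has $\Psi(z)>0$. Replacing $z$ by $-z$ if necessary, we have $\Psi(x+tz)\ge0$ for all $t\ge0$. Increasing $t$ freezes another coordinate, a contradiction. ∎

Let a finite index set be partitioned into blocks $V_t$, $t\in\mathbb Z$. Call a symmetric matrix $P$ *locally semidefinite* if its blocks $P_{st}$ vanish for $|s-t|\ge2$, and $P[V_{t-1}\cup V_t\cup V_{t+1}]\succeq0$ for every $t$.

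**Lemma 3.** *If $P$ and $Q$ are locally semidefinite, then $P\circ Q\succeq0$.*

*Proof.* We have $x^T(P\circ Q)x=\langle P,\operatorname{diag}(x)\,Q\operatorname{diag}(x)\rangle$, and the second argument is locally semidefinite. So it suffices to prove $\langle P,Q\rangle\ge0$. By adding $\varepsilon I$ and letting $\varepsilon\to0$, we may assume that the diagonal blocks are invertible.

For $|s-t|=1$, put $P'_{ts}=P_{ts}P_{ss}^{-1}P_{st}$ and $Q'_{ts}=Q_{ts}Q_{ss}^{-1}Q_{st}$. Taking a Schur complement in three consecutive blocks gives
$$P'_{t,t-1}+P'_{t,t+1}\preceq P_{tt},$$
and likewise for $Q$. The matrices
$$\begin{pmatrix}P'_{ts}&P_{ts}\\P_{st}&P_{ss}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}Q_{tt}&Q_{ts}\\Q_{st}&Q'_{st}\end{pmatrix}$$
are positive semidefinite, so
$$\langle P'_{ts},Q_{tt}\rangle+2\langle P_{ts},Q_{ts}\rangle+\langle P_{ss},Q'_{st}\rangle\ge0 .$$
Sum this over all ordered pairs with $|s-t|=1$. The first terms total at most $\sum_t\langle P_{tt},Q_{tt}\rangle$, and so do the last terms. Hence $2\langle P,Q\rangle\ge0$. ∎

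**Parameters.** Fix $k\ge2$ and a sufficiently large absolute integer $p_0$. Put
$$p=\max\{\lceil2\,\mathrm{OPT}_2\rceil,p_0\},\qquad D=p^{42},\qquad h=D^{10},\qquad\rho=2Dh,\qquad r=p_0\,\rho^{8/k}\,\mathrm{OPT}_k .$$
In the rest of this section implied constants are absolute, and $o(1)$ refers to $p\to\infty$. We have $p\le p_0\mathrm{OPT}_k\le r$, and Lemma 1(3) gives
$$x^TAx\le r\|x\|^2\quad\text{whenever } s(x)\le\rho^8. \tag{1}$$
Since $\rho=2p^{462}$, Theorem 1 follows once we prove $\lambda_1\le D$ and $\lambda_1=O(r^3)$.

### 4.2 Hostile cliques

**Lemma 4.** *There is a family $\mathcal K$ of vertex sets, called clans, with the following properties. Each clan $K$ has a vector $\sigma_K\in\{-1,0,1\}^V$ with support $K$, and a vector $c_K$ with $p^{10}$ nonzero entries, each equal to $\pm p^{-10}$. With $\eta=p^{-8}$:*

- *(a) For each $i\in K$, all but at most $6p^2$ vertices $j\in K$ satisfy $A_{ij}=-\sigma_K(i)\sigma_K(j)$.*
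- *(b) Distinct clans share at most $24p^2$ vertices.*
- *(c) $\|Ac_K+\sigma_K\|_\infty=O(\eta)$ and $c_K^TAc_L=-\mathbf 1[K=L]+O(\eta)$.*
- *(d) Each vertex lies in fewer than $2p$ clans.*
- *(e) Each vertex has fewer than $4p^{41}$ neighbors with which it shares no clan.*

*Proof.* A *core* is a set $Z$ of $p^{10}$ vertices with a sign vector $\tau$ supported on $Z$, such that $A_{ij}=-\tau_i\tau_j$ for distinct $i,j\in Z$. Put $c=p^{-10}\tau$.

*From a core to a clan.* Fix $i\notin Z$. Take a maximal family of $m$ disjoint pairs $(a,b)$ in $Z$ with $A_{ia}\tau_a>A_{ib}\tau_b$, and let $y=\sum(\tau_ae_a-\tau_be_b)$. Then $(Ay)_i\ge m$ and $y^TAy=\|y\|_1=2m$. Lemma 1(2) gives $m\le2p^2$.

By maximality, $-A_{ij}\tau_j$ takes a common value $\sigma(i)$ on all but at most $4p^2$ vertices $j\in Z$. For $i\in Z$, put $\sigma(i)=\tau_i$. Then $\|Ac+\sigma\|_\infty=O(\eta)$. The clan of the core is the support $K\supseteq Z$ of $\sigma$. For each set $K$ that arises in this way, we keep one core.

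*Part (a).* We prove it for every $i\in V$. If it fails, there is a set $W\subseteq K$ of $m=3p^2$ vertices on which the integers $A_{ij}\sigma(j)+\sigma(i)$ are nonzero and have one sign. Let $y=\sigma_W-mc$. Then $\|y\|_\infty\le1$, $\|y\|_1\le2m$ and $|(Ay)_i|\ge m-o(1)$. Moreover,
$$y^TAy\ge-m^2+2m^2-m^2-O(m^2\eta)=-o(1).$$
Lemma 1(2) gives $(m-o(1))^2\le2p^2m+o(p)$, which is false.

*Parts (b) and (c).* Suppose that $|K\cap L|>24p^2$. After negating $\sigma_L$ if necessary, $\sigma_K$ and $\sigma_L$ agree on more than $12p^2$ vertices of $K\cap L$. For any $i\in V$, one of these vertices $j$ is exceptional in (a) for neither clan. Then
$$\sigma_K(i)\sigma_K(j)=-A_{ij}=\sigma_L(i)\sigma_L(j),$$
so $\sigma_K(i)=\sigma_L(i)$. Hence $K=L$, which proves (b).

For $K\ne L$, it follows that $c_L^TAc_K=-c_L^T\sigma_K+O(\eta)=O(\eta)$. Also $c_K^TAc_K=p^{-10}-1$. This proves (c).

*Part (d).* If $i$ lies in $2p$ clans, let $y=\frac12p^9\sum_K\sigma_K(i)c_K$, summed over them. Then $\|y\|_\infty\le1$ and $\|y\|_1\le p^{10}$. By (c),
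$$|(Ay)_i|=(1+O(\eta))p^{10},\qquad -y^TAy\le p^{20}\Big(\frac1{2p}+O(\eta)\Big).$$
Lemma 1(2) gives $1\le\frac12+o(1)$, which is false.

*Part (e).* Let $U$ be the set of neighbors of $i$ that share no clan with $i$, and suppose that $|U|\ge4p^{41}$. Switch so that $A_{ij}=1$ for all $j\in U$.

Apply Lemma 2 to $x^TAx-p\|x\|^2$ on $\mathbb R^U$. If $f$ coordinates are frozen, Lemma 1(1) gives $pf\le x^TAx\le p|U|/2$. So there is $U'\subseteq U$ with $|U'|\ge|U|/2$ on which $pI-A\succeq0$. By the Schur product theorem, also $p^2I+A\circ A\succeq0$ on $U'$.

The graph of negative edges on $U'$ has adjacency matrix $(A\circ A-A)/2$, so its least eigenvalue is at least $-p^2$. Lemma 1(2), applied to the indicator vector of $U'$, shows that its average degree is at least $|U'|/p-p\ge p^{40}$. By Fact 1, $U'$ contains a core. Vertex $i$ is adjacent to this whole core, so it belongs to the core's clan. This contradicts the definition of $U$. ∎

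For $\mathcal F\subseteq\mathcal K$ put $S_{\mathcal F}=\sum_{K\in\mathcal F}\sigma_K\sigma_K^T$, and let
$$R=A+S_{\mathcal K}.$$
Call a pair $i\ne j$ *regular* if it lies in no clan, or if it lies in exactly one clan $K$ and $A_{ij}=-\sigma_K(i)\sigma_K(j)$.

By Lemma 4, each vertex is in $O(p^4)$ irregular pairs, and $|R_{ij}|\le2p$ for all $i,j$. Regular pairs inside a clan have $R_{ij}=0$. Together with (e), this shows that $R$ has row sums at most $D$. Since $A\preceq R$,
$$\lambda_1\le D .$$
This is the first claim of Theorem 1. If $r>\lambda_1$ the second claim is immediate, so we assume from now on that $r\le\lambda_1\le D$.

**Lemma 5.** *Let $K$ be a clan. Then $|K\cap L|\le4r$ for every other clan $L$. Moreover, $\sum_{j\in K}(S_{\mathcal F})_{ij}^2\le16r^2$ for every $i\in K$ and every $\mathcal F\subseteq\mathcal K\setminus\{K\}$.*

*Proof.* Let $x$ be a unit vector with at most $p^4$ nonzero entries, and let $\mathcal F'=\mathcal F\cup\{K\}$. Put $a_L=\sigma_L^Tx$ and $y=x-\sum_{L\in\mathcal F'}a_Lc_L$.

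We have $\sum_L|a_L|\le2p\|x\|_1\le2p^3$, so $\|y\|=1+o(1)$. By Lemma 4(c),
$$y^TAy=x^TAx+\sum_{L\in\mathcal F'}a_L^2+O(p^6\eta).$$
The support of $y$ has size at most $p^{16}$, so (1) applies to $y$. It gives $x^T(A+S_{\mathcal F'})x\le2r$.

Now let $x$ be supported in $K$. If all the numbers $\sigma_K(j)x_j$ have one sign, then $x^T(A+\sigma_K\sigma_K^T)x\ge0$, and hence $x^TS_{\mathcal F}x\le2r\|x\|^2$. A general $x$ is a sum of two such vectors with disjoint supports. Since $S_{\mathcal F}\succeq0$, we conclude that
$$\|S_{\mathcal F}[U]\|\le4r\quad\text{for all }U\subseteq K\text{ with }|U|\le p^4 .$$

For the first claim, take $\mathcal F=\{L\}$ and $U=K\cap L$. For the second, let $U$ consist of $i$ and the at most $48p^3$ vertices $j\in K$ with $(S_{\mathcal F})_{ij}\ne0$. ∎

In particular, each vertex is in only $O(r^3)$ irregular pairs.

### 4.3 Bands of the eigenvector

Split $\mathcal K$ into the *giant* clans $\mathcal G$, which have more than $h$ vertices, and the remaining clans $\mathcal L$. With $\gamma=1/D$, define
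$$B=A+S_{\mathcal G}=R-S_{\mathcal L},\qquad X=4rI-B+\gamma S_{\mathcal L}.$$

Form an auxiliary graph by joining $i$ and $j$ if $R_{ij}\ne0$ or if they share a clan of $\mathcal L$. Its degrees, and the row sums of $B$, are at most $D+2ph\le\rho/2$. Let $v$ be a unit leading eigenvector of $A$. Using distances in the auxiliary graph, set
$$\omega_i=\sum_jv_j^2\,\rho^{-\operatorname{dist}(i,j)} .$$
Then $\omega_i\ge v_i^2$ and $\sum_i\omega_i\le2$. Adjacent vertices satisfy $\omega_i\le\rho\,\omega_j$.

The *bands* are the sets $V_t=\{i:\rho^t\le\omega_i<\rho^{t+1}\}$. They cover the support of $v$, and $X_{st}=0$ for $|s-t|\ge2$. A *window* is a union of three consecutive bands.

The next lemma says that on most of a window the giant clans can be replaced by a matrix with very small entries.

**Lemma 6.** *Every window $U$ has a subset $U'$ with $|U\setminus U'|\le\rho^{-6}|U|$ and a matrix $M\succeq0$ indexed by $U'$ such that*
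$$X[U']+M\succeq0,\qquad M\preceq S_{\mathcal G}[U'],\qquad\|M\|\le D^3h,\qquad M_{ii}\le D^3/h .$$

*Proof.* Let $\Pi=\sum_{K\in\mathcal G}\sigma_K\sigma_K^T/|K|$. Its row sums are at most $2p$.

*Choosing $U'$.* For $a,b\in\mathbb R^U$, extended by zeros, put $y=a-\Pi b$ and
$$\Psi(a,b)=y^TAy-r\|y\|^2-\frac{\|a\|^2+\|b\|^2}{h}.$$
Apply Lemma 2, and suppose that $f>\rho^{-6}|U|$ coordinates are frozen. Then $y^TAy\ge r\|y\|^2+f/h$. As $\lambda_1\le D$, this forces $\|y\|^2\ge f/(Dh)$. Since $\|y\|_\infty\le3p$ and $\|y\|_1\le3p|U|$, we get
$$s(y)\le9p^2Dh\rho^6\le\rho^8,$$
contradicting (1). So $f\le\rho^{-6}|U|$.

Let $U'$ consist of the vertices $i$ for which neither $a_i$ nor $b_i$ is frozen. Then $\Psi\le0$ on $\mathbb R^{U'}\times\mathbb R^{U'}$.

*Choosing $M$.* For $x\in\mathbb R^{U'}$, writing $z=a+\Pi b$, define
$$x^TMx=\min_{a,b\in\mathbb R^{U'}}\Big\{(x-z)^TS_{\mathcal G}(x-z)+4D^2\big(\|z\|^2+z^TS_{\mathcal L}z\big)+\tfrac2h\big(\|a\|^2+\|b\|^2\big)\Big\}.$$
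This is a partial minimum of a positive semidefinite form, so it defines a matrix $M\succeq0$.

Take the minimizing $a,b$ and put $y=x-z$. From $\Psi(x-a,b)\le0$ we obtain
$$y^TAy\le\big(2r+\tfrac2h\big)\|x\|^2+2r\|z\|^2+\tfrac2h\big(\|a\|^2+\|b\|^2\big).$$
On the other hand, $A=R-S_{\mathcal L}-S_{\mathcal G}$ and $\|R\|\le D$, so
$$y^TAy\ge x^TRx-\|x\|^2-2D^2\|z\|^2-(1+\gamma)x^TS_{\mathcal L}x-(1+D)z^TS_{\mathcal L}z-y^TS_{\mathcal G}y .$$
Since $r\le D$, the two inequalities give
$$x^T\big(R-(1+\gamma)S_{\mathcal L}\big)x\le4r\|x\|^2+x^TMx .$$
This is the statement $X[U']+M\succeq0$.

*Bounding $M$.* The choice $a=b=0$ gives $M\preceq S_{\mathcal G}[U']$. The choice $a=x$, $b=0$ gives $\|M\|\le4D^2(1+2ph)+2/h\le D^3h$.

Finally, take $x=b=e_i$ and $a=0$. Then $z=\sum_{K\in\mathcal G}\sigma_K(i)\sigma_K/|K|$ has fewer than $2p$ nonzero terms, so $\|z\|^2\le4p^2/h$. Also,
$$(e_i-z)^TS_{\mathcal G}(e_i-z)+z^TS_{\mathcal L}z=\sum_{L\in\mathcal K}\Big(\sum_{K\in\mathcal G\setminus\{L\}}\sigma_K(i)\frac{\sigma_L^T\sigma_K}{|K|}\Big)^2 .$$
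For a giant clan $K$, parts (b) and (d) of Lemma 4 give
$$\sum_{L\ne K}\frac{|K\cap L|^2}{|K|^2}\le\frac{24p^2\cdot2p}{h}.$$
By the Cauchy–Schwarz inequality, the preceding sum of squares is therefore $O(p^5/h)$. Hence $M_{ii}=O(D^2p^5/h)$, which is at most $D^3/h$. ∎

### 4.4 The cubic bound

Let $W$ be the set of vertices in the bands that Lemma 6 retains in all three of their windows, and let $w=v_W$. Within a window, $\omega$ varies by a factor of at most $\rho^3$. Thus
$$\|v-w\|^2\le3\rho^{-3}\sum_i\omega_i\le\rho^{-2}.$$
Since $B\succeq A$ and $\|B\|\le\rho/2$, it follows that
$$w^TBw\ge\lambda_1-1\ge0,\qquad w^TS_{\mathcal L}w=w^TRw-w^TBw\le D. \tag{2}$$

From now on all matrices are restricted to $W$. For each window, take its matrix $M$, erase the blocks between different bands, and multiply by 3. The result dominates $M$ in the semidefinite order. Let $Y$ be the sum of these matrices over all windows.

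Then $Y\succeq0$ is block diagonal, and $P=X+Y$ is locally semidefinite. Put $\mu=9D^3/h$. By Lemma 6,
$$|Y_{ij}|\le\mu,\qquad\|Y\|\le9D^3h,\qquad x^TYx\le9\,x^TS_{\mathcal G}x\ \text{ for $x$ supported in one band}. \tag{3}$$

By the Schur product theorem, $P\circ P$ is also locally semidefinite. Lemma 3 therefore gives
$$0\le w^TP^{\circ3}w=w^T\big(X^{\circ3}+3X^{\circ2}\circ Y+3X\circ Y^{\circ2}+Y^{\circ3}\big)w. \tag{4}$$
We bound the four terms in turn.

**The first term.** Let $\gamma'=(1+\gamma)^3-1\le7/D$, and put
$$E=X^{\circ3}+B-\gamma'S_{\mathcal L}.$$
This matrix vanishes on regular pairs:

- If the pair lies in no clan, this is the identity $A_{ij}^3=A_{ij}$.
- If it lies in a giant clan, then $X_{ij}=B_{ij}=(S_{\mathcal L})_{ij}=0$.
- If it lies in a clan of $\mathcal L$, then $(S_{\mathcal L})_{ij}=-B_{ij}=\pm1$ and $X_{ij}=(1+\gamma)(S_{\mathcal L})_{ij}$.

The diagonal entries of $E$ are $O(r^3)$. On each of the $O(r^3)$ irregular pairs at a vertex $i$, we have $|E_{ij}|=O(1+|(S_{\mathcal G})_{ij}|^3)$.

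Suppose that $g=|(S_{\mathcal G})_{ij}|\ge2$. Then at least $g$ giant clans $K$ contain both $i$ and $j$, and each has $|(S_{\mathcal G\setminus\{K\}})_{ij}|\ge g/2$. By Lemma 5, the sum of $g^3$ over such $j$ is at most
$$4\sum_{K\in\mathcal G,\,K\ni i}\ \sum_{j\in K}(S_{\mathcal G\setminus\{K\}})_{ij}^2\le4\cdot2p\cdot16r^2 .$$
So $E$ has row sums $O(r^3)$. Together with (2), this yields
$$w^TX^{\circ3}w\le-\lambda_1+O(r^3).$$

**The second term.** Write
$$X^{\circ2}=(1+\gamma)^2\sum_{L\in\mathcal L}\mathbf 1_L\mathbf 1_L^T+F .$$
The matrix $F$ vanishes on regular pairs inside clans. In each row, the pairs in no clan contribute at most $D$, the irregular pairs contribute $O(p^6)$, and the diagonal contributes $O(r^2)$. Hence $|w^T(F\circ Y)w|=O(D^2\mu)=o(1)$.

Let $L\in\mathcal L$, and let $x$ be supported in $L$. By Lemma 5,
$$x^TS_{\mathcal G}x\le\sum_{K\in\mathcal G}|K\cap L|\,\|x_K\|^2\le8pr\|x\|^2 .$$
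Applying (3) in each band, we get
$$\sum_{L\in\mathcal L}w_L^TYw_L\le72pr\sum_{L\in\mathcal L}\|w_L\|^2\le144p^2r .$$
So the second term is $O(r^3)$.

**The last two terms.** The row sums of $X$ are at most $\rho$. Hence those of $X\circ Y^{\circ2}$ are at most $\rho\mu^2=O(D^7/h)=o(1)$. For the last term,
$$\sum_j|Y_{ij}|^3\le\mu\,(Y^2)_{ii}\le\mu^2\|Y\|=O(D^9/h)=o(1).$$

Substituting these bounds into (4) gives $0\le-\lambda_1+O(r^3)$. This completes the proof of Theorem 1. ∎

## 5 Conclusions and Future Work

In a network with weights $\pm1$, two levels of commitment always recover a fixed power of the leading eigenvalue. As the number of levels grows, the best guaranteed power tends to $1/3$.

Several questions remain. For fixed $k\ge2$, we only place the best exponent in Theorem 1 between 3 and $\min\{42,3+C/k\}$, and our constant $C$ is large. Do two intensities already give exponent 3? We have treated only the existence of good graded solutions. Can they be found by an algorithm as practical as eigenvector rounding? Finally, which finite sets of edge weights admit a polynomial bound?

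## A Appendix

**An eigenvalue that needs many scales.** The *range* of a nonzero vector is the ratio of its largest intensity to its smallest. Let $T$ be the adjacency matrix of the infinite 5-regular tree $\mathbb T$. All vectors on infinite trees below have finite support.

**Lemma 7.** *The supremum of $w^TTw/\|w\|^2$ is 4. If $w$ has range at most $\Lambda$, where $\Lambda\ge12$, then*
$$w^TTw\le\Big(4-\frac1{10\ln^2\Lambda}\Big)\|w\|^2 .$$

*Proof.* Orient $\mathbb T$ so that each node $u$ has one parent $\pi(u)$ and four children. We may assume $w\ge0$. Put $\beta_u=w_{\pi(u)}/2$. Then $\|\beta\|=\|w\|$ and
$$w^TTw=4\|w\|^2-2\|w-\beta\|^2 .$$
So the supremum is at most 4. Giving the value $2^{-t}$ to the descendants of a fixed node at depth $t$, for $0\le t<\ell$, yields the quotient $4-4/\ell$. So the supremum equals 4.

Now scale $w$ so that all nonzero entries of $w$ and $\beta$ lie in $[1,2\Lambda]$. Let $f(x)=x^2\ln x$, with $f(0)=0$. For $x,y\in\{0\}\cup[1,2\Lambda]$ we have $|f(x)-f(y)|\le(\frac12+\ln2\Lambda)|x^2-y^2|$. Hence
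$$\|w\|^2\ln2=\sum_u\big(f(w_u)-f(\beta_u)\big)\le(1+2\ln2\Lambda)\,\|w-\beta\|\,\|w\| .$$
The claim follows because $1+2\ln2\Lambda\le3\ln\Lambda$ and $2(\ln2)^2/9>1/10$. ∎

Let $J$ be the all-ones matrix of order $N\ge2$.

**Lemma 8.** *Let $H$ be a finite symmetric matrix with row sums at most $\kappa$. Suppose that $z^THz\le0$ for every $z$ of range at most $N^{3k}$. Then $y^T(H\otimes J)y\le4\kappa\|y\|^2$ for every $y$ with at most $k$ intensities.*

*Proof.* Let $z_a$ be the sum of the entries of $y$ in block $a$, and let $m_a$ be their largest absolute value. Then $y^T(H\otimes J)y=z^THz$ and $\|z\|^2\le N\|y\|^2$.

Set to zero every $z_a$ with $|z_a|<m_a/N$. This moves $z$ by at most $\|y\|/N$, so it changes $z^THz$ by at most $2\kappa\|y\|^2$.

The remaining nonzero values $|z_a|$ lie in at most $k$ intervals of the form $[m/N,mN]$. Sort these values, and cut the list wherever two consecutive values have ratio greater than $N$. Each resulting group has range at most $N^{2k}N^{k-1}$, so its own contribution is nonpositive. Entries in different groups satisfy $|z_az_b|\le(z_a^2+z_b^2)/N$. Such pairs contribute at most $2\kappa\|z\|^2/N\le2\kappa\|y\|^2$. ∎

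**Tight example (Theorem 2).** We use Denniston's theorem [7]: if $s$ and $q$ are powers of two with $2\le s<q$, then the projective plane over $\mathbb F_q$ contains a set of $(s-1)q+s$ points that meets every line in 0 or $s$ points.

Join two vectors of $\mathbb F_q^3$ when their difference spans a point of this set. This Cayley graph has $N=q^3$ vertices and degree $(s-1)q^2+q-s$. A nontrivial character corresponds to a line. If that line meets the set in $m$ points, the eigenvalue is $qm-(s-1)q-s\le q-s$.

Write $\Gamma_\theta$ for the adjacency matrix, where $\theta=s/q$. We have shown that
$$\Gamma_\theta\preceq\theta J+qI,\qquad\text{and $\Gamma_\theta$ is regular of degree at least }\theta N-q^2. \tag{5}$$

*Proof of Theorem 2.* Put $\delta_0=1/(10\ln^2(12N^{3k}))$. Let $\theta$ be the power of $1/2$ in $(\delta_0/16,\delta_0/8]$, and put $\delta=7\theta/(1-\theta)$. Then $\delta_0/3<\delta\le\delta_0$. For large $q$ we have $\theta q\ge2$, so $\Gamma_\theta$ exists.

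*A matrix on a tree.* Attach seven leaves to every node of $\mathbb T$. Set $\theta_u=1/16$ on the nodes of $\mathbb T$ and $\theta_u=\theta$ on the leaves. Let $b_u$ be the indicator vector of the edges at $u$. Define a matrix indexed by the edges of the enlarged tree:
$$H=\sum_u\theta_ub_ub_u^T-I .$$
The row sums of $\sum_ub_ub_u^T$ are at most 24, and those of $H$ are at most 3.

For $z$ on the edges and $w$ on the nodes of $\mathbb T$, let
$$\Phi(z,w)=\sum_{u\in\mathbb T}\big(2w_u\,b_u^Tz-16w_u^2\big)-\sum_{e\text{ in }\mathbb T}z_e^2-(1-\theta)\sum_{e\text{ pendant}}z_e^2 .$$
Its maximum over $w$ is $z^THz$, attained at $w_u=b_u^Tz/16$. Its maximum over $z$ is
$$w^TTw-(4-\delta)\|w\|^2 .$$
This is attained at $z_{uu'}=w_u+w_{u'}$ on the edges of $\mathbb T$, and $z_e=w_u/(1-\theta)$ on the pendant edges at $u$. The maximizer satisfies $\|z\|^2\le20\|w\|^2$.

Suppose that $z$ has range at most $N^{3k}$. To bound $z^THz$ we may assume $z\ge0$, since $H$ is nonnegative off the diagonal. The maximizing $w$ then has range at most $12N^{3k}$. By Lemma 7,
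$$z^THz=\Phi(z,w)\le w^TTw-(4-\delta)\|w\|^2\le0 .$$

Lemma 7 also provides $w\ne0$ with $w^TTw\ge(4-\delta/2)\|w\|^2$. Its maximizer $z^*$ satisfies
$$z^{*T}Hz^*\ge\tfrac\delta2\|w\|^2\ge\tfrac\delta{40}\|z^*\|^2 .$$

*The network.* Restrict $H$ and all the $b_u$ to the finite support of $z^*$, and define
$$A=\sum_ub_ub_u^T\otimes\Gamma_{\theta_u}-I\otimes(J-I).$$
The diagonal block of an edge $uu'$ is $\Gamma_{\theta_u}+\Gamma_{\theta_{u'}}-(J-I)$. It has zero diagonal and entries in $\{-1,0,1\}$. Each off-diagonal block is zero or a single $\Gamma_{\theta_u}$. So $A$ is a signed network.

By (5), $A\preceq H\otimes J+(24q+1)I$. Lemma 8 then gives
$$\mathrm{OPT}_k\le12+24q+1\le25q .$$
By (5) again, the vector $z^*\otimes\mathbf 1$ shows that
$$\lambda_1\ge N\delta/40-24q^2 .$$
Since $\delta=\Omega((k\log q)^{-2})$, the theorem follows for $q$ large enough in terms of $k$. ∎

**Weighted example (Proposition 1).** At each node of $\mathbb T$, root a new complete 4-ary tree of depth $j$, and give each of its bottom nodes six leaves. Let $H$ be the adjacency matrix of the resulting tree minus $5I$.

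Fix values $w$ on $\mathbb T$, and maximize $z^THz$ over the other nodes, working upward from the leaves. Each attached tree contributes $\xi_jw_u^2$, where
$$\xi_0=6/5,\qquad \xi_{j+1}=\frac4{5-\xi_j}.$$
The numbers $\delta=\xi_j-1$ are positive and decrease to 0. The maximum equals $w^TTw-(4-\delta)\|w\|^2$. In the maximizer, each new node has at most a third of its parent's absolute value. As each node has at most six new children, $\|z\|^2\le3\|w\|^2$.

For large $j$, let $N$ be the largest integer with $\delta\le1/(10\ln^2(N^{3k}))$. By Lemma 7, $z^THz\le0$ for every $z$ of range at most $N^{3k}$. By the same lemma, some finite principal submatrix $H'$ has an eigenvalue of at least $\delta/6$.

The matrix $A=H'\otimes J+5I$ has zero diagonal and nonzero entries in $\{1,-5\}$. The row sums of $H'$ are at most 16, so Lemma 8 gives $\mathrm{OPT}_k\le69$. Finally, $\lambda_1\ge N\delta/6$. This tends to infinity with $j$, because $N$ grows exponentially in $\delta^{-1/2}$. ∎
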